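# A Short Proof of Barbet's Convex Extension Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal S$ be a family of sequences in a topological vector space which contains all sequences lying in a segment and is stable under contractions towards a point and under extraction. Barbet proved that a real $\mathcal S$-lower semi-continuous convex function $f$ on an $\mathcal S$-regular convex set $C$ has an $\mathcal S$-lower semi-continuous convex extension $\widehat f$, given by lower limits along $\mathcal S$. He also proved that every algebraically lower semi-continuous real convex extension of $f$ within $lin(C)$ is a restriction of $\widehat f$. We obtain the whole theorem from one formula: if $0$ is a regular point of $C$ and $f(0)=0$, then $\widehat f(x)=\sup_{0<t<1}f(tx)/t$. The proof uses only the definitions and does not need stability under extraction.

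**Keywords:** convex extension, sequential lower semi-continuity, difference quotient.

**AMS Classification:** 26A51, 52A41, 54C20.

## 1 Lower limits along a family of sequences

This section fixes the setting, which is that of Barbet [2]. Throughout, $X$ is a real topological vector space, $C\subset X$ is nonempty and convex, and $f:C\to\mathbb R$ is convex. A *convex extension* of $f$ is a convex function $g:D\to\mathbb R$, on a convex set $D\supset C$, with $g_{|C}=f$.

Write $\mathcal S_0$ for the family of sequences whose terms all lie in one line segment. We fix a family $\mathcal S\subset X^{\mathbb N}$ with the following two properties, labelled as in [2]:

(A1) $\mathcal S_0\subset\mathcal S$;

(A3) $(tx_n+(1-t)b)\in\mathcal S$ whenever $(x_n)\in\mathcal S$, $b\in X$ and $t\in[0,1]$.

The remaining standing assumption (A2) of [2], that $\mathcal S$ contains the subsequences of its members, is not made here.

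For $x\in X$ and $D\subset X$, let $S(x,D,\mathcal S)$ be the set of sequences in $\mathcal S\cap D^{\mathbb N}$ which converge to $x$. A function $g:D\to\,]-\infty,+\infty]$ is *$\mathcal S$-lower semi-continuous* ($\mathcal S$-l.s.c.) when
$$g(x)\le\liminf g(x_n)\qquad\text{for all }x\in D\text{ and }(x_n)\in S(x,D,\mathcal S).$$
For $\mathcal S=\mathcal S_0$ it is called *algebraically lower semi-continuous* (a.l.s.c.). By (A1), every $\mathcal S$-l.s.c. function is a.l.s.c.

On the set $\widetilde C:=\{x\in X: S(x,C,\mathcal S)\neq\emptyset\}$ put
$$\widehat f(x):=\inf_{(x_n)\in S(x,C,\mathcal S)}\liminf f(x_n)\in[-\infty,+\infty],$$
and let $\widehat C:=\{x\in\widetilde C:\widehat f(x)<+\infty\}$. The function studied in [2] is the restriction of $\widehat f$ to $\widehat C$.

Finally, $lin(C)$ consists of the points of $C$ and the points $x$ such that $]x,c[\,\subset C$ for some $c\in C\setminus\{x\}$. A point $a\in C$ is *regular* when
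$$tx+(1-t)a\in C\qquad\text{for all }x\in lin(C)\text{ and }0<t<1.$$
The set $C$ is *$\mathcal S$-regular* when it has a regular point and $\widetilde C=lin(C)$.

## 2 The extension as a supremum

Convexity and lower semi-continuity pass to suprema, whereas $\widehat f$ is an infimum. We therefore work with a supremum and identify it with $\widehat f$ only at the end.

Let $a$ be a regular point of $C$. Translate all sets, functions and sequences by $-a$, which preserves (A1) and (A3), and subtract the constant $f(a)$ from all functions. We may then assume that
$$0\text{ is a regular point of }C\quad\text{and}\quad f(0)=0.\tag{1}$$
Define
$$F(x):=\sup_{0<t<1}\frac{f(tx)}{t}\in\,]-\infty,+\infty],\qquad x\in lin(C).$$
Fix $t_n\to1$ in $]0,1[$. Since $f(t_nx)\le t_nF(x)$, every $x\in lin(C)$ satisfies
$$(t_nx)\in S(x,C,\mathcal S_0)\quad\text{and}\quad\limsup f(t_nx)\le F(x).\tag{2}$$

**Proposition 1** *Assume (1) and let $f$ be $\mathcal S$-l.s.c. Then $lin(C)$ is convex, and $F$ is convex and $\mathcal S$-l.s.c. on it.*

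PROOF. We have $lin(C)=\bigcap_{0<t<1}t^{-1}C$: the inclusion $\subset$ is the regularity of $0$, and $\supset$ follows from the definition of $lin(C)$ with $c=0$. So $lin(C)$ is convex. Each function $x\mapsto f(tx)/t$ is convex on this set. It is also $\mathcal S$-l.s.c., because by (A3) the map $x\mapsto tx$ sends $S(x,lin(C),\mathcal S)$ into $S(tx,C,\mathcal S)$. Both properties pass to the supremum. $\square$

**Proposition 2** *Assume (1) and let $g$ be a convex extension of $f$ to $D\subset lin(C)$. Then $F\le g$ on $D$, with equality if $g$ is a.l.s.c.*

PROOF. Let $x\in D$. As $g(0)=0$, convexity gives $f(tx)=g(tx)\le tg(x)$ for $0<t<1$, that is, $F(x)\le g(x)$. If $g$ is a.l.s.c., then (2) gives $g(x)\le\liminf f(t_nx)\le F(x)$. $\square$

This is all that is needed for the main theorem of [2] (Theorem 17 there), which consists of (i) and (iii) below.

**Theorem 3** *Let $\mathcal S$ satisfy (A1) and (A3), let $C$ be an $\mathcal S$-regular convex set, and let $f:C\to\mathbb R$ be convex and $\mathcal S$-l.s.c.*

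*(i) The set $\widehat C$ is convex and contains $C$. On it, $\widehat f$ is a real-valued $\mathcal S$-l.s.c. convex extension of $f$.*

*(ii) Every convex extension $g:D\to\mathbb R$ of $f$ with $D\subset lin(C)$ satisfies $D\subset\widehat C$ and $\widehat f_{|D}\le g$.*

*(iii) If such a $g$ is a.l.s.c., then it is the restriction of $\widehat f$ to $D\subset\widehat C$, and so it is $\mathcal S$-l.s.c.*

PROOF. We may assume (1). Since $f$ is an a.l.s.c. convex extension of itself, Proposition 2 gives $F_{|C}=f$. Let $x\in\widetilde C=lin(C)$. By Proposition 1, every $(x_n)\in S(x,C,\mathcal S)$ satisfies
$$F(x)\le\liminf F(x_n)=\liminf f(x_n),$$
so $F(x)\le\widehat f(x)$. The reverse inequality follows from (2) and (A1). Hence
$$\widehat f=F\qquad\text{and}\qquad\widehat C=\{F<+\infty\}.$$
As $F>-\infty$ and $F_{|C}=f$, Proposition 1 now gives (i). Proposition 2 gives (ii) and (iii). $\square$

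The proof in [2] works with the infimum and rests on Propositions 1, 2, 3, 8, 9, 10, 14 and 15 and Theorem 16 of that paper. It introduces convexity and lower semi-continuity relative to $C$, extracts subsequences from nearly optimal sequences, excludes the value $-\infty$, and proves a radial limit formula. Two further limiting arguments then turn the relative properties into the full ones. None of these intermediate results is needed above. We do keep Barbet's idea of contracting a sequence towards a regular point [2, Proposition 15].

The function $F$ has two precedents. Dragomirescu and Ivan [4] constructed the smallest convex extension of a convex function. In the form given by Yan [6, proof of Theorem 4.1], which is our source for it, their construction takes the supremum of $\lambda f(y)+(1-\lambda)f(z)$ over all representations $x=\lambda y+(1-\lambda)z$ with $y,z\in C$ and $\lambda\ge1$. The convexity of that supremum is proved in [6] by a geometric argument at interior points. Here we keep only $z=a$ and $\lambda=1/t$, so that each term is already convex and $\mathcal S$-l.s.c. on all of $lin(C)$. The second precedent is the classical expression of the recession function of a closed proper convex function as a supremum of difference quotients over all $t>0$ [5, Theorem 8.5]. Our contribution is the observation that the same supremum, taken over $0<t<1$, yields all of Barbet's theorem.

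For an open convex set in finite dimension one can instead use the supremum of the affine minorants, as in [3]. In the present generality, neither the continuous affine minorants nor the closure of the epigraph can replace $F$. For example, let $f$ be a discontinuous linear form on a normed space $C=X$, and let $\mathcal S=\mathcal S_0$. Theorem 3 applies and $\widehat f=f$, but the epigraph of $f$ is dense and $f$ has no continuous affine minorant.

The radial limit formula is classical in finite dimension [5, Theorem 7.5]. Anza Hafsa and Mandallena [1, Theorems 3.1 and 3.2] proved topological and sequential versions, also by contraction, for a class of possibly nonconvex functions bounded below on strongly star-shaped sets. In our setting it is [2, Proposition 14], and it now comes as a consequence.

**Corollary 4** *Under the assumptions of Theorem 3, for every regular point $a$ of $C$ and every $x\in lin(C)$,*
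$$\widehat f(x)=f(a)+\sup_{0<t<1}\frac{f(a+t(x-a))-f(a)}{t}=\lim_{t\uparrow1}f(a+t(x-a)).$$

PROOF. Assume (1). The first equality is $\widehat f=F$. For any $t_n\to1$ in $]0,1[$, (2) gives $\widehat f(x)\le\liminf f(t_nx)\le\limsup f(t_nx)\le\widehat f(x)$. $\square$

Both $\mathcal S_0$ and $X^{\mathbb N}$ satisfy (A1) and (A3). For $\mathcal S=\mathcal S_0$, parts (i) and (ii) of Theorem 3 give [2, Theorem 16]. For $\mathcal S=X^{\mathbb N}$, parts (i) and (iii) give [2, Corollary 18]:

**Corollary 5** *Let $\mathcal S=X^{\mathbb N}$, let $C$ be an $\mathcal S$-regular convex set, and let $f:C\to\mathbb R$ be convex and sequentially lower semi-continuous. Then $\widehat f_{|\widehat C}$ is a real-valued sequentially lower semi-continuous convex extension of $f$, and every such extension with domain in $lin(C)$ is a restriction of it.*
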